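\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Cvx}{\mathcal{F}_{\mathrm{cvx}}}
\newcommand{\Abs}{\mathcal{F}_{\mathrm{abs}}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{The approximate rank of convex functions\\ via lines in a finite plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

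\begin{document}
\maketitle

\begin{abstract}
How many fixed functions are needed so that every convex $1$-Lipschitz function on $[0,1]$ is uniformly within $\delta$ of a linear combination of them? In their work on omnipredictors for regression, Gopalan, Okoroafor, Raghavendra, Shetty and Singhal \cite{GORSS} showed that the answer is $\delta^{-2/3}$ up to a polylogarithmic factor.

We give a short, self-contained proof that the answer lies between $\frac16\delta^{-2/3}$ and $13\,\delta^{-2/3}$. The basis is explicit, and its analysis consists of one telescoping sum and the fact that two lines meet in at most one point. The lower bound comes from the trace of a projection. The order $\delta^{-2/3}$, without logarithms, can also be deduced from classical theorems on Kolmogorov widths, so our contribution is the proof. We include a direct derivation of the resulting omniprediction guarantee.
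\end{abstract}

\tableofcontents

\section{Introduction}

A forecast often has to be issued before anyone knows how its errors will be priced. Think of a utility that books an amount $t$ of power against tomorrow's load $\y\in[0,1]$. It pays $\theta$ per unit of shortfall and $1-\theta$ per unit of surplus, where $\theta\in[0,1]$ is set by the market after the forecasting model has been trained. Whatever $\theta$ and $t$ turn out to be, the cost is a convex $1$-Lipschitz function of the load. It would therefore be enough to forecast a list of numbers from which the expectation of every such function can be recovered.

\paragraph{Omniprediction and sufficient statistics.}
An \emph{omnipredictor} \cite{GKRSW} is a single predictor that can be post-processed, for each loss in a family, to compete with the best hypothesis in a given class. For real-valued labels, Gopalan, Okoroafor, Raghavendra, Shetty and Singhal \cite{GORSS} construct omnipredictors that forecast $\E[s_1(\y)],\dots,\E[s_d(\y)]$, where the functions $s_i$ approximately span the losses. The cost of their learning algorithm grows exponentially with $d$, which makes the least possible $d$ the central quantity.

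\subsection{The approximate rank of convex functions}

Let $\Cvx$ be the family of convex $1$-Lipschitz functions on $[0,1]$, and let $\dim_\delta(\Cvx)$ be the least $d$ that achieves uniform error $\delta$ (Definition~\ref{def:dim}). The main technical theorem of \cite[Theorem 2.2]{GORSS} is
\[
\Omega(\delta^{-2/3})\le \dim_\delta(\Cvx)\le O\big(\delta^{-2/3}\log^3(1/\delta)\big).
\]
We prove it with no logarithmic factor and with explicit constants (Theorem~\ref{thm:main}). There are two earlier arguments to compare with.

\paragraph{The proof by reductions.}
The upper bound of \cite{GORSS} moves from convex functions to functions on a grid, then to ReLU functions, to intervals, and to dyadic intervals. For each dyadic length it invokes a low-rank approximation of the identity matrix, supplied by codes or by the Johnson--Lindenstrauss lemma. The lower bound invokes Alon's theorem on perturbed identity matrices \cite{Alon}.

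\paragraph{The proof by widths.}
Every member of $\Cvx$ is a uniform limit of functions with $\|f''\|_1\le2$. Conversely, a function with $\|f''\|_1\le 1$ is, up to an affine term, a difference of two members of $\Cvx$. So the statement $\dim_\delta(\Cvx)=\Theta(\delta^{-2/3})$ is equivalent to the estimate $d_n(W_1^2,L_\infty)=\Theta(n^{-3/2})$ for the Kolmogorov widths of a Sobolev class. That estimate is due to Gluskin \cite{Gluskin}, following Ismagilov \cite{Ismagilov}, and is a case of Kashin's general theorem \cite{Kashin}. The standard proof uses Maiorov's discretization \cite{Maiorov}; see \cite[Chapters 13--14]{LGM}.\footnote{Our comparison is with this standard proof. We have not consulted the text of Gluskin's original note.} It expands $f$ in splines over all dyadic scales, applies a bound on the widths of $\ell_1$ balls in $\ell_\infty$ at each scale, and divides the available dimensions among the scales so that the errors are summable.

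\medskip
The proof given here has no dyadic decomposition and calls on no theorem about approximate rank or widths. Beyond elementary convexity and linear algebra, it needs only the existence of finite fields.

\subsection{Overview of the proof}

\paragraph{Blocks and cells.}
Cut $[0,1]$ into $q^2$ blocks, and each block into $q$ cells of length $h=q^{-3}$. As in \cite{GORSS}, we spend one ReLU per block. This lets us subtract from $f$ its piecewise linear interpolant. The residual vanishes at the ends of the blocks. Convexity is used to show that its Lipschitz constants on the different blocks \emph{add up} to at most $2$.

\paragraph{Sharing coefficients.}
Up to rounding, the residual at $y$ is the sum of its increments over the cells that precede $y$ in its block. Storing each increment separately would take $q^3$ coefficients. We instead give every cell one of $q^2$ labels and store only the total increment for each label. When we add up the totals for the labels that precede $y$ in its block, we get the sum we want, together with stray increments from other blocks.

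\paragraph{Blocks as lines.}
Take the labels to be the points of the plane $\F_q^2$, and let the cells of each block run through the points of a line. Then every other block contributes at most one stray increment, no matter how many cells precede $y$. This is why there is no need to break intervals into dyadic pieces. The total error is at most $h$ times the sum of the Lipschitz constants, so $2q^2$ functions achieve error $2/q^3$.

\subsection{Organization}

Section~\ref{sec:convex} contains the whole proof of the main theorem. Section~\ref{sec:omni} derives the consequence for omniprediction. Section~\ref{sec:related} records the origins of the ideas we use.

\section{Approximating convex functions uniformly}
\label{sec:convex}

We follow the conventions of \cite[Definition 2.1]{GORSS}, under which the constant function is not counted.

\begin{definition}[Approximate basis, approximate dimension]
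\label{def:dim}
Functions $s_1,\dots,s_d:[0,1]\to[-1,1]$ form a \emph{$\delta$-approximate basis} for a family $\mathcal F$ if each $f\in\mathcal F$ satisfies
\[
\Big\|f-r_0-\sum_{i=1}^d r_is_i\Big\|_\infty\le\delta
\]
for some reals $r_0,\dots,r_d$. The least such $d$ is denoted $\dim_\delta(\mathcal F)$.
\end{definition}

For $\delta\ge1/2$ we have $\dim_\delta(\Cvx)=0$, since $f$ is within $1/2$ of the constant $f(1/2)$. The theorem covers all remaining $\delta$. Its lower bound holds already for the subfamily $\Abs\subseteq\Cvx$ of functions $y\mapsto|y-t|$ with $t\in[0,1]$.

\begin{theorem}
\label{thm:main}
For all $0<\delta<1/2$,
\[
\tfrac16\,\delta^{-2/3}\;\le\;\dim_\delta(\Abs)\;\le\;\dim_\delta(\Cvx)\;\le\;13\,\delta^{-2/3}.
\]
\end{theorem}

\subsection{A basis from lines}

\paragraph{Labeling the cells.}
Let $q$ be a prime power, and set $n=q^2$ and $h=q^{-3}$. Divide $[0,1]$ into $n$ closed intervals of equal length, the \emph{blocks}. Divide each block into $q$ closed intervals of length $h$, the \emph{cells}.

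The plane $\F_q^2$ contains $n$ lines of the form $\{(x,ax+b):x\in\F_q\}$, each with $q$ points. Assign a different line to each block, and label the $q$ cells of the block with the $q$ points of its line, in any order. Two different lines meet in at most one point, so:
\begin{equation}
\label{eq:labels}
\text{\emph{labels within a block are distinct, and two blocks share at most one label.}}
\end{equation}

\paragraph{The basis.}
For $y\in[0,1]$, let $B(y)$ be the block containing $y$ (the right-hand one, if there are two). Let $P(y)$ be the set of labels of those cells of $B(y)$ that are contained in $[0,y]$. The basis $\mathcal S_q$ consists of the following $2q^2$ functions, all with values in $[0,1]$:
\[
\relu_j(y)=\max(y-j/n,\,0)\quad(0\le j<n),
\qquad\qquad
s_z(y)=\mathbf 1[z\in P(y)]\quad(z\in\F_q^2).
\]

\begin{lemma}
\label{lem:basis}
$\mathcal S_q$ is a $(2/q^3)$-approximate basis for $\Cvx$.
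\end{lemma}

\begin{proof}
Let $f\in\Cvx$. Let $g$ be affine on each block and equal to $f$ at the endpoints of the blocks. If $\sigma_0,\dots,\sigma_{n-1}$ are its successive slopes and $\sigma_{-1}=0$, then
\begin{equation}
\label{eq:interp}
g=f(0)+\sum_{j=0}^{n-1}(\sigma_j-\sigma_{j-1})\,\relu_j .
\end{equation}
It remains to approximate the residual $e=f-g$, which vanishes at the endpoints of the blocks.

For a block $B=[u,w]$, let $v_B=f'_-(w)-f'_+(u)$ be the increase in the slope of $f$ inside $B$. The slope of $f$ is nondecreasing and stays in $[-1,1]$, so $\sum_Bv_B\le2$. Every chord of $f$ within $B$, including the one that defines $g$, has slope in $[f'_+(u),f'_-(w)]$. Hence $e$ is $v_B$-Lipschitz on $B$.

For a cell $I=[x,x+h]$, write $\Delta_I=e(x+h)-e(x)$. Let $r_z$ be the sum of $\Delta_I$ over all cells with label $z$. Then for every $y\in[0,1]$,
\[
\sum_z r_zs_z(y)=\sum_{I:\ \mathrm{label}(I)\in P(y)}\Delta_I .
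\]
Group the cells on the right by block, and apply \eqref{eq:labels}.
\begin{itemize}
\item The block $B(y)$ contributes exactly those of its cells that lie in $[0,y]$. Their increments telescope to $e(h\lfloor y/h\rfloor)$, which is within $h\,v_{B(y)}$ of $e(y)$.
\item Any other block $B$ contributes at most one cell, whose increment is at most $h\,v_B$ in absolute value.
\end{itemize}
Therefore
\[
\Big|f(y)-g(y)-\sum_zr_zs_z(y)\Big|\le h\sum_Bv_B\le\frac{2}{q^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $q\ge 2$ be the power of two with $(2/\delta)^{1/3}\le q<2(2/\delta)^{1/3}$. By Lemma~\ref{lem:basis}, $\mathcal S_q$ is a $\delta$-approximate basis. Its size is $2q^2<8(2/\delta)^{2/3}<13\,\delta^{-2/3}$.
\end{proof}

\subsection{A matching lower bound}

Second differences turn the functions $|y-t|$ into orthonormal vectors, and $2d$ orthonormal vectors cannot all be close to a subspace of dimension $d$.

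\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $s_1,\dots,s_d$ be a $\delta$-approximate basis for $\Abs$. No constant is within $\delta<1/2$ of the function $|y-0|$, so $d\ge1$. Put $\tau=1/(2d+1)$, and define a linear map $D$ from functions on $[0,1]$ to $\R^{2d}$ by
\[
(Df)_i=\frac{f((i-1)\tau)-2f(i\tau)+f((i+1)\tau)}{2\tau},\qquad 1\le i\le 2d .
\]
It sends constants to $0$, and for $1\le j\le 2d$ it sends $|y-j\tau|$ to the $j$th standard basis vector $\mathbf e_j$. Also $\|Df\|_\infty\le(2/\tau)\|f\|_\infty\le6d\,\|f\|_\infty$.

Let $W=\mathrm{span}(Ds_1,\dots,Ds_d)$. Applying $D$ to the approximation of $|y-j\tau|$ gives a vector of $W$ that differs from $\mathbf e_j$ by at most $6d\delta$ in each of its $2d$ coordinates. So the orthogonal projection $\Pi$ onto $W^\perp$ satisfies $\|\Pi\mathbf e_j\|_2^2\le2d\,(6d\delta)^2$. Summing over $j$,
\[
d\le\dim W^\perp=\operatorname{tr}\Pi=\sum_{j=1}^{2d}\|\Pi\mathbf e_j\|_2^2\le144\,d^4\delta^2 .
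\]
Thus $d\ge(12\delta)^{-2/3}\ge\frac16\delta^{-2/3}$.
\end{proof}

\section{Application to omniprediction}
\label{sec:omni}

In \cite[Theorem 4.3]{GORSS}, an approximate basis is turned into an omniprediction guarantee by way of a simulated label distribution. This step also has a short direct proof. It is the argument of \cite{GHKRW} for losses that are linear in the outcome, applied to the vector of statistics, much as in \cite{LRS}. We include it for completeness and claim no novelty for it.

\subsection{Statistics, calibration and multiaccuracy}

Let $(\x,\y)$ be a random pair in $\Xcal\times[0,1]$. Let $\Acal$ be a set of actions, $\Lcal$ a family of losses $\ell:[0,1]\times\Acal\to\R$, and $\Ccal$ a class of hypotheses $c:\Xcal\to\Acal$.

\begin{definition}[Sufficient statistics]
A map $s:[0,1]\to[-1,1]^d$ gives \emph{$(d,\lambda,\delta)$-uniform approximations} to $\Lcal$ if for each $\ell\in\Lcal$ there is a function $\hat\ell(v,t)=r_0^\ell(t)+\langle r^\ell(t),v\rangle$, with $r^\ell(t)\in\R^d$, such that for all $y$ and $t$,
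\[
|\ell(y,t)-\hat\ell(s(y),t)|\le\delta\qquad\text{and}\qquad\|r^\ell(t)\|_1\le\lambda .
\]
\end{definition}

This asks slightly less than \cite{GORSS}, where $|r_0^\ell(t)|$ also counts towards $\lambda$.

\begin{definition}[Calibration, multiaccuracy]
Let $p:\Xcal\to[-1,1]^d$ be a predictor, with error $\xi=s(\y)-p(\x)$. It is \emph{$\beta$-calibrated} if $\E\big\|\E[\xi\mid p(\x)]\big\|_\infty\le\beta$. It is \emph{$\alpha$-multiaccurate} if $\big|\E[r_i^\ell(c(\x))\,\xi_i]\big|\le\alpha$ for all $\ell\in\Lcal$, $c\in\Ccal$ and $1\le i\le d$.
\end{definition}

Given a prediction $v$, we take an action $k_\ell(v)$ that minimizes $\hat\ell(v,\cdot)$. As in \cite{GORSS}, we assume that a minimizer is available, that all maps are measurable, and that the expected losses exist. Then $p$ is an \emph{$(\Lcal,\Ccal,\eps)$-omnipredictor} if
\[
\E\big[\ell(\y,k_\ell(p(\x)))\big]\le\E\big[\ell(\y,c(\x))\big]+\eps
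\qquad\text{for all }\ell\in\Lcal,\ c\in\Ccal .
\]

\begin{theorem}
\label{thm:omni}
If $s$ gives $(d,\lambda,\delta)$-uniform approximations to $\Lcal$, then every $\beta$-calibrated, $\alpha$-multiaccurate predictor is an $(\Lcal,\Ccal,\,d\alpha+\lambda\beta+2\delta)$-omnipredictor.
\end{theorem}

The corresponding error in \cite{GORSS} is $3(d\alpha+\lambda\beta+\delta)$.

\begin{proof}
Fix $\ell$ and $c$, and let $a=k_\ell(p(\x))$. For every action $t$, the loss $\ell(\y,t)$ is within $\delta$ of $\hat\ell(p(\x),t)+\langle r^\ell(t),\xi\rangle$. Since $a$ minimizes the first summand,
\[
\ell(\y,a)-\ell(\y,c(\x))\le\langle r^\ell(a),\xi\rangle-\langle r^\ell(c(\x)),\xi\rangle+2\delta .
\]
As $a$ is a function of $p(\x)$, the first inner product has expectation $\E\langle r^\ell(a),\E[\xi\mid p(\x)]\rangle\le\lambda\beta$. The second is a sum of $d$ terms, each with expectation at most $\alpha$ in absolute value.
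\end{proof}

\subsection{Convex Lipschitz losses}

Let $\Lcal_{\mathrm{cvx}}$ be the family of losses with $\ell(\cdot,t)\in\Cvx$ for every action $t$.

\begin{corollary}
For every $0<\eps<1$, there are $d\le33\,\eps^{-2/3}$ explicit statistics that give $(d,4,\eps/4)$-uniform approximations to $\Lcal_{\mathrm{cvx}}$. Any predictor for them that is $(\eps/16)$-calibrated and $\eps/(4d)$-multiaccurate is an $(\Lcal_{\mathrm{cvx}},\Ccal,\eps)$-omnipredictor.
\end{corollary}

\begin{proof}
Use the basis $\mathcal S_q$ chosen above for $\delta=\eps/4$, whose size is at most $13(4/\eps)^{2/3}\le33\,\eps^{-2/3}$. Take the coefficients from the proof of Lemma~\ref{lem:basis}, with $f=\ell(\cdot,t)$. Since $-1\le\sigma_0\le\dots\le\sigma_{n-1}\le1$, the ReLU coefficients in \eqref{eq:interp} have total absolute value $|\sigma_0|+\sigma_{n-1}-\sigma_0\le3$. The others satisfy $\sum_z|r_z|\le\sum_I|\Delta_I|\le qh\sum_Bv_B\le2/q^2\le1$. So $\lambda=4$ is admissible, and Theorem~\ref{thm:omni} gives error $\eps/4+\eps/4+\eps/2=\eps$.
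\end{proof}

\section{Further related work}
\label{sec:related}

\paragraph{Omniprediction.}
The notion is due to \cite{GKRSW}, and its derivation from calibration and multiaccuracy to \cite{GHKRW}. The basis of \cite{GORSS} for convex functions is used in later algorithms by Okoroafor, Kleinberg and Kim \cite{OKK} and by Lu, Roth and Shi \cite{LRS}, in both cases with its logarithmic factors. We have not revisited the learning algorithms of these papers.

\paragraph{Approximate rank.}
Two ideas in Section~\ref{sec:convex} are taken from \cite{GORSS}. One is to place ReLUs about $\delta^{2/3}$ apart and compress only what they miss. The other is to reduce the lower bound to the identity matrix by second differences. The trace computation that finishes our lower bound is the classical one for the Euclidean widths of the $\ell_1$ ball (see \cite{LGM}). It corresponds to the elementary case of Alon's theorem \cite{Alon}, in which an $N\times N$ identity matrix is perturbed by about $N^{-1/2}$ per entry.

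\paragraph{Set systems and sketches.}
Graphs of low-degree polynomials over a finite field are a standard source of sets with small intersections. They appear in the designs of Nisan and Wigderson \cite{NW} and the sensing matrices of DeVore \cite{DeVore}, and H\"ollig \cite{Hollig} used such set systems for the finite-dimensional estimates behind widths of Sobolev classes. Adding colliding items into a shared counter is the principle of the Count-Min sketch \cite{CM} and its deterministic relatives \cite{NNW}. In these sketches and matrices, a whole set encodes a single coordinate. In our construction the points of a line stand for the successive cells of a block, so the initial segments of one line encode all the positions in that block at once. This is the step that removes the dyadic scales, and we do not know of an earlier use of it for this problem.

\end{document}
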